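# Arbitrary Trade-offs in the Hierarchy of Context-Free Languages Learnable from Positive Data and Membership Queries

Claude

*Autonomous unpublished manuscript*

**Abstract**

The distributional learner of Kanazawa and Yoshinaka (2021) describes a nonterminal by a disjunction of $m$ conditions, each using at most $k$ contexts positively and at most $l$ contexts negatively. Their hierarchy theorems separate the resulting language classes when $m=1$. We show that the three parameters obey no law except monotonicity: every upward closed set of triples $(k,l,m)$ is exactly the set of triples with which some context-free language over two letters can be learned. The number of nonterminals needed on the right-hand side of a production can be prescribed at the same time, as any number from two on. This answers both questions that Kanazawa and Yoshinaka left open about their hierarchy. In particular, each additional disjunct yields languages that no number of contexts can otherwise reach.

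**Keywords:** distributional learning; membership queries; context-free grammars; finite context property

## 1. Introduction

A "dual" distributional learner (Clark and Yoshinaka, 2016) names each nonterminal by a condition on strings that can be checked with membership queries to the target language $L$. In the learner of Kanazawa and Yoshinaka (2021), the condition on a string $x$ is

$$\bigvee_{j=1}^{m}\Bigl(\bigwedge_{(u,v)\in C_j}uxv\in L\ \wedge\bigwedge_{(u,v)\in D_j}uxv\notin L\Bigr),\qquad 1\le |C_j|\le k,\quad |D_j|\le l,$$

and a production has at most $r$ nonterminals on its right-hand side. The languages learned in this way form the class $\mathbf{FCP}_r(k,l,m)$. Dropping the subscript means taking the union over all $r$.

Each of the four parameters raises the degree of the polynomial bounding the learner's update time, so it matters which of them are needed and how they can replace one another. Theorems 5–7 of Kanazawa and Yoshinaka (2021) state that

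$$\begin{aligned}
\mathbf{FCP}_1(1,l,1)&\not\subseteq\textstyle\bigcup_k\mathbf{FCP}(k,l-1,1)&&(l\ge1),\\
\mathbf{FCP}_1(k,1,1)&\not\subseteq\textstyle\bigcup_l\mathbf{FCP}(k-1,l,1)&&(k\ge2),\\
\mathbf{FCP}(k,0,1)&\not\subseteq\textstyle\bigcup_l\mathbf{FCP}(k-1,l,1)&&(k\ge5).
\end{aligned}\tag{1}$$

They asked whether the last line holds for $2\le k\le4$, and whether allowing $m>1$ adds any language at all. Subsequent work (Kanazawa and Yoshinaka, 2023; Kanazawa, 2023) enlarged the learnable class by admitting regular operations in the names of nonterminals. We know of no answer to the two questions, there or elsewhere.

In this paper, we determine all possible trade-offs among $k$, $l$ and $m$. Our main result (Theorem 6) says that for every upward closed set $U$ of triples and every $\rho\ge2$, there is a context-free language $L\subseteq\{0,1\}^*$ such that

$$L\in\mathbf{FCP}_r(k,l,m)\iff r\ge\rho\ \text{ and }\ (k,l,m)\in U.\tag{2}$$

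The same holds for $\rho=1$ if $U$ contains no triple $(1,0,m)$. This strengthens all three lines of (1), answers both questions affirmatively, and gives a strict hierarchy in $r$. It also shows, for example, that some language can be learned with three positive contexts, or with five negative contexts, or with seven disjuncts, but with no setting that falls short of all three numbers.

The main difficulty lies with disjunction. The strings accepted by one context form a context-free language, so one expects to be able to split a nonterminal named by a disjunction of contexts into one nonterminal per disjunct. We prevent this by making the generation of each disjunct depend on the whole disjunction again.

Two devices come from Kanazawa and Yoshinaka (2021): end markers that give nonterminals contexts of their own, and the use of a pump to force strings both into and out of the set associated with a nonterminal.

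## 2. Preliminaries

Our definitions follow Kanazawa and Yoshinaka (2021). A context-free grammar $G=(N,\Sigma,P,I)$ has a set $I$ of initial nonterminals. A family $(X_A)_{A\in N}$ of subsets of $\Sigma^*$ is a *pre-fixed point* of $G$ if

$$w_0X_{B_1}w_1\dots X_{B_n}w_n\subseteq X_A$$

for every production $A\to w_0B_1w_1\dots B_nw_n$. The same inclusion then holds whenever $A\Rightarrow^*w_0B_1w_1\dots B_nw_n$. In particular, $X_A$ contains all terminal strings derivable from $A$. A *sound* pre-fixed point (SPP) also satisfies $X_S\subseteq L(G)$ for all $S\in I$. In that case, $S\Rightarrow^*uAv$ with $S\in I$ implies $uX_Av\subseteq L(G)$.

Fix a language $L$. A context $(u,v)$ *accepts* $x$ if $uxv\in L$, and *rejects* $x$ otherwise. Given sets of contexts $C,D$ with $1\le|C|\le k$ and $|D|\le l$, the set of strings accepted by all members of $C$ and rejected by all members of $D$ is a *$(k,l)$-cell*. We call the members of $C$ its *positive* contexts and those of $D$ its *negative* contexts. A *$(k,l,m)$-set* is a union of $m$ such cells, not necessarily distinct. If $X$ is a $(k,l,m)$-set, then so is $\{x\mid xz\in X\}$ for any string $z$: replace each context $(u,v)$ by $(u,zv)$.

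The language $L$ is in $\mathbf{FCP}_r(k,l,m)$ if it has a grammar with at most $r$ nonterminals on each right-hand side and with an SPP consisting of $(k,l,m)$-sets. Throughout, $r\ge1$ and $(k,l,m)$ ranges over

$$\Pi=\{(k,l,m)\in\mathbb N^3\mid k\ge1,\ m\ge1\},$$

ordered componentwise. The classes are monotone in all four parameters. For $\kappa,\mu\in\{2,3,\dots,\infty\}$ and $\lambda\in\{1,2,\dots,\infty\}$, put

$$U(\kappa,\lambda,\mu)=\{(k,l,m)\in\Pi\mid k\ge\kappa\text{ or }l\ge\lambda\text{ or }m\ge\mu\}.$$

We write $[n]=\{1,\dots,n\}$ for finite $n$, and adopt the convention $[\infty]=\{1,2\}$.

A *pump* in a derivation tree consists of a node and a proper descendant of it with the same label. If the lower node has yield $x$ and the upper node has yield $vxw$, the pump has *yield* $(v,w)$ and *contains* the letters in $v$ and $w$. A pump can be deleted or repeated. We use the lemma of Ogden (1968) in its tree form: for each grammar there is a constant $p$ such that every derivation tree with at least $p$ distinguished terminal leaves has a pump containing one of them.

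## 3. The Range of the Learner

We first record that non-membership in $\mathbf{FCP}_r(k,l,m)$ really means failure of the learner. For $l=0$ and $m=1$, this observation is due to Kanazawa and Yoshinaka (2017).

**Proposition 1** *Algorithm 1 of Kanazawa and Yoshinaka (2021), run with parameters $r,k,l,m$, identifies $L$ in the limit if and only if $L\in\mathbf{FCP}_r(k,l,m)$.*

**Proof** The "if" direction is their Theorem 3. For the converse, let $E_i$ be the set of substrings of the first $i$ examples. Each nonterminal $B$ of the $i$th hypothesis names a $(k,l,m)$-set $X_B$. It is made initial only if $E_i\cap X_B\subseteq L$. A production $B_0\to w_0B_1w_1\dots B_nw_n$ is included only if $n\le r$ and

$$w_0(E_i\cap X_{B_1})w_1\dots(E_i\cap X_{B_n})w_n\subseteq X_{B_0}.$$

If the hypotheses converge to a grammar for $L$, that grammar meets these conditions for all large $i$. Every cell has a positive context, so $X_B\subseteq\bigcup_iE_i$. Hence the sets $X_B$ form an SPP. ■

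## 4. Three Families of Languages

The languages of this section have a common shape. We choose a finite family of languages over an alphabet $\Delta$, called *tests*, give each test $T$ a new letter $\dashv_T$ as its *tag*, and put

$$L=\bigcup_T T\dashv_T.\tag{3}$$

For $u,v\in\Delta^*$, we call $(u,v\dashv_T)$ a *$T$-context*. It accepts exactly the strings $x\in\Delta^*$ with $uxv\in T$. Contexts of any other form reject all of $\Delta^*$.

Each test is a $(1,0,1)$-set, and so is $L$. To prove $L\in\mathbf{FCP}_r(k,l,m)$, it therefore suffices to give productions with at most $r$ nonterminals on the right, in which each test $T$ is generated by a nonterminal, also written $T$. We may use one further nonterminal $R$, provided that we supply a $(k,l,m)$-set $X_R$ which forms a pre-fixed point together with the tests. The grammar is completed by an initial nonterminal $S$, with productions $S\to T\dashv_T$ and $X_S=L$.

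To add a nonempty context-free language $K$ as an *auxiliary language* means the following. Fix a grammar for $K$ with one initial nonterminal, no useless nonterminals, and at most two nonterminals on each right-hand side (at most one if $K$ is linear). Add the languages of its nonterminals as *auxiliary tests*, and adopt its productions. For each such test $T$, fix strings $u_T,v_T$ with $u_TTv_T\subseteq K$. For all other tests, let $u_T=v_T=\varepsilon$.

A *bound* for a finite set of contexts is a number $h\ge1$ such that $|u_Tu|\le h$ and $|vv_T|\le h$ for every $T$-context $(u,v\dashv_T)$ in the set. If $uxv\notin K$ for all $u,v$ of length at most $h$, then $x$ is rejected by every context in the set whose test comes from $K$.

**Theorem 2** *For all $\kappa,\lambda,\mu$, there is a context-free language that belongs to $\mathbf{FCP}_2(k,l,m)$ for every $(k,l,m)\in U(\kappa,\lambda,\mu)$, and belongs to $\mathbf{FCP}(k,l,m)$ for no other triple.*

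**Proof** Let $\Gamma=[\kappa]\times[\lambda]\times[\mu]$ and $\Delta=\{a,b\}\cup\Gamma$. The third coordinate of a letter in $\Gamma$ is its *color*. Put

$$E=\{a^nbt\mid t\in\{a,b\}^*,\ |t|=n\},\qquad F=a^*\cup\{a^nbt\mid t\in\{a,b\}^*,\ |t|<n\}.$$

Then $F$ is the set of proper prefixes of members of $E$, and $F\{a,b\}\subseteq F\cup E$.

A *signal* is a string in $\Gamma E$, and its color is that of its first letter. A *token* is $a$, $b$, or a signal. No token is a proper prefix of another. A string is *complete* if it is a concatenation of tokens, and *well-formed* if it is a prefix of a complete string. A well-formed string factors uniquely as $yw$ with $y$ complete and $w\in\{\varepsilon\}\cup\Gamma F$. If $w\neq\varepsilon$, we call $w$ a *pending* signal.

For complete $y$, let $\delta(y)$ be the number of tokens $a$ minus the number of tokens $b$. Letters inside signals are not counted. The *height* of a signal, finished or pending, is the value of $\delta$ on the prefix preceding it. A string is *legal* if it is well-formed and all its heights are nonnegative. For legal $x$, let $\chi(x)$ be the color of the last finished signal of height $0$, or $1$ if there is none. Thus a signal affects legality as soon as it starts, but affects $\chi$ only when it is finished. Define

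$$Q_j=\{x\mid x\text{ is legal and }\chi(x)=j\},\qquad P_j=\{y\in Q_j\mid y\text{ is complete and }\delta(y)\ge0\}.$$

The language $F$ is clearly context-free. So is $P_j$: a pushdown automaton keeps $|\delta|$ on its stack, keeps the sign of $\delta$ and the current value of $\chi$ in its state, and checks each signal above a marker on the stack.

Let $J=[\mu]$ if $\mu<\infty$, and $J=\{1\}$ otherwise. We define $L$ by (3) with the following tests:

- $Q_j$ for $j\in J$, and $\mathit{All}=\Delta^*$;
- if $\kappa<\infty$, for each $i\in[\kappa]$, the set $\mathit{Omit}_i$ of strings containing no letter of $\Gamma$ with first coordinate $i$;
- if $\lambda<\infty$, for each $i\in[\lambda]$, the set $\mathit{Have}_i$ of strings containing some letter of $\Gamma$ with second coordinate $i$;
- those coming from the auxiliary languages $F$ and $P_j$ $(j\in J)$.

Cutting a legal string before its pending signal if it has one, and otherwise after its last signal (or at the beginning if there is none), we see that

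$$Q_j=P_j\{a,b\}^*\cup P_j\Gamma F.$$

So the non-auxiliary tests are generated by

$$\begin{aligned}
Q_j&\to P_jR\mid P_j\,c\,F&&(c\in\Gamma),\\
R&\to\varepsilon\mid Ra\mid Rb,\\
\mathit{All}&\to\varepsilon\mid\mathit{All}\,\sigma&&(\sigma\in\Delta),\\
\mathit{Omit}_i&\to\varepsilon\mid\mathit{Omit}_i\,\sigma&&(\sigma\in\Delta\cap\mathit{Omit}_i),\\
\mathit{Have}_i&\to\mathit{All}\,c\mid\mathit{Have}_i\,\sigma&&(c\in\Gamma\cap\mathit{Have}_i,\ \sigma\in\Delta).
\end{aligned}$$

In particular, $L$ is context-free.

The choice $X_R=\{a,b\}^*$ gives a pre-fixed point. If $\kappa<\infty$, this is the $(\kappa,0,1)$-set $\bigcap_i\mathit{Omit}_i$. If $\lambda<\infty$, it is the $(1,\lambda,1)$-set $\mathit{All}-\bigcup_i\mathit{Have}_i$. If $\mu<\infty$, we can instead take the $(1,0,\mu)$-set

$$X_R=\bigcup_{j\in[\mu]}\{x\mid bx\in Q_j\}.$$

This consists of the well-formed strings all of whose heights are at least $1$. It contains $\varepsilon$ and is closed under appending $a$ or $b$. Moreover $P_jX_R\subseteq Q_j$, because appending a member of $X_R$ to a member of $P_j$ adds only signals of positive height. So we again have a pre-fixed point, and the first half of the theorem follows.

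For the second half, let $G$ be any grammar for $L$ with an SPP $(X_A)_{A\in N}$ of $(k,l,m)$-sets, where $k<\kappa$ and $l<\lambda$. We must show that $\mu<\infty$ and $m\ge\mu$.

**Claim 1** There are a $(k,l,m)$-set $X$ and natural numbers $s,t,e,e'$ with $s+t>0$ such that $X$ contains $b^n$ for infinitely many $n$, and

$$b^sXb^t\subseteq X,\qquad b^eXb^{e'}\subseteq Q_1.\tag{4}$$

A derivation tree for a long string in $b^*\dashv_{Q_1}$ has a pump containing a $b$. Every string of $L$ has exactly one tag, so the yield of this pump is of the form $(b^s,b^t)$. Let $A$ be its label. If the tag is not below the pump, take $X=X_A$. Otherwise $t=0$, and we take $X=\{x\mid x\dashv_{Q_1}\in X_A\}$. This proves Claim 1.

Fix a description of $X$ as a union of $m$ cells, and a bound $h$ for its contexts. For the rest of the proof, "context" means one of these. Put

$$z(i,c)=b^ha^i\,c\,a^h\qquad(0\le i\le2h,\ c\in\Gamma).$$

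The *probes* are the strings $z(i,c)$, together with the strings $b^n$ and $z(i,c)b^n$ for $n>6h$.

**Claim 2** Contexts of auxiliary tests reject all probes. For each $Q_j$-context that accepts some probe, there are an integer $\theta\le2h$ and a truth value $\varphi$ such that, among the probes, it accepts

$$\begin{aligned}
b^n&\quad\text{iff}\quad\varphi,\\
z(i,c)&\quad\text{iff}\quad i\ge\theta\text{ and }\varphi,\\
z(i,c)b^n&\quad\text{iff}\quad(i>\theta\text{ and }\varphi)\text{ or }(i=\theta\text{ and }c\text{ has color }j).
\end{aligned}$$

Let $|u|,|v|\le h$ and let $x$ be a probe. First, $uxv\notin F$. This is clear if $x$ contains a letter of $\Gamma$. If $ub^nv$ were in $F$, its initial run of $a$'s would have length at most $h$, so its total length would be at most $2h$.

For $P_j$ and $Q_j$, we may assume that $ub^h$ is legal, since every probe begins with $b^h$. A signal pending in $u$ needs at most $h$ more letters, so $ub^h$ is complete. Let $\theta=-\delta(ub^h)$, so that $-h\le\theta\le2h$.

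If $x$ is $b^n$ or $z(i,c)b^n$, then $ux$ is complete and $\delta(ux)<-h$, since

$$\delta(ub^n)\le2h-n,\qquad\delta(uz(i,c)b^n)=-\theta+i-(n-h-1)\le4h+1-n.$$

Hence $uxv\notin P_j$, and $uxv$ is illegal if $v$ contains a letter of $\Gamma$.

If $x=z(i,c)$, note that $a^hv'\in F$ for all $v'\in\{a,b\}^*$ with $|v'|\le h$. So $uxv$ ends in a pending signal if $v\in\{a,b\}^*$, and is not well-formed otherwise. Again $uxv\notin P_j$.

This proves the first assertion, and leaves only the case $v\in\{a,b\}^*$ of the second. Let $\varphi$ be the truth value of $\chi(ub^h)=j$. The signal starting at the letter $c$ of a probe has height $i-\theta$. It is pending in $uz(i,c)v$ and finished in $uz(i,c)b^nv$. The three equivalences follow, proving Claim 2.

Take a probe $b^n\in X$ and a cell $Y$ of $X$ containing it. Since $k<\kappa$, there is an $i_1\in[\kappa]$ such that $Y$ has no positive $\mathit{Omit}_{i_1}$-context. Since $l<\lambda$, there is an $i_2\in[\lambda]$ such that $Y$ has no negative $\mathit{Have}_{i_2}$-context. (When a family of tests is absent, any index will do.) Let $c_j=(i_1,i_2,j)$ for $j\in[\mu]$.

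**Claim 3** There is an $i_0$ with $1\le i_0\le2h$ such that $z(i_0,c_j)\in X$ and $z(i_0-1,c_j)\notin X$ for all $j\in[\mu]$.

By Claim 2, a context that distinguishes $b^n$ from $z(2h,c_1)$ must belong to $\mathit{Omit}_{i_1}$ or to $\mathit{Have}_{i_2}$. In the first case it accepts $b^n$, so it could occur in $Y$ only positively. In the second case it rejects $b^n$, so it could occur in $Y$ only negatively. Both are excluded, so $z(2h,c_1)\in Y$.

On the other hand, $b^ez(0,c_1)$ is illegal, so $z(0,c_1)\notin X$ by (4). Let $i_0$ be the least $i$ with $z(i,c_1)\in X$. By Claim 2, no context distinguishes $z(i,c_j)$ from $z(i,c_1)$. This proves Claim 3.

By (4), the string $b^{e+ns}z(i_0,c_1)b^{nt+e'}$ is legal for every $n$. This forces $s=0$, and hence $t>0$. Fix a multiple $n>6h$ of $t$. Then

$$x_j=z(i_0,c_j)b^n\in X\qquad\text{for all }j\in[\mu].$$

Let $Y_j$ be a cell of $X$ containing $x_j$.

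Every context that accepts $z(i_0-1,c_j)$ also accepts $x_j$. For the tests $\mathit{All}$, $\mathit{Omit}_i$ and $\mathit{Have}_i$, the two strings behave identically, and for the other tests we use Claim 2. So all negative contexts of $Y_j$ reject $z(i_0-1,c_j)$. As this string is not in $Y_j$, some positive context of $Y_j$ rejects it while accepting $x_j$.

By Claim 2, that context must be a $Q_j$-context with $\theta=i_0$. In particular, $Q_j$ is a test for every $j\in[\mu]$, which rules out $\mu=\infty$. Furthermore, the context rejects $x_{j'}$ for all $j'\ne j$. The cells $Y_1,\dots,Y_\mu$ are therefore distinct, and $m\ge\mu$. ■

When cells may use more than one context, a linear language will do. The test $Z$ below is a variant of the classical inherently ambiguous languages treated by Ogden (1968).

**Theorem 3** *For all $\kappa,\lambda,\mu$, there is a linear language that belongs to $\mathbf{FCP}_1(k,l,m)$ for every $(k,l,m)\in U(\kappa,\lambda,\mu)$ with $(k,l)\ne(1,0)$, and belongs to $\mathbf{FCP}(k,l,m)$ for no triple outside $U(\kappa,\lambda,\mu)$.*

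**Proof** Let $\Gamma=[\kappa]\times[\lambda]$, let $\Gamma_o=\Gamma\cup\{o\}$ for a new letter $o$, and let $\Delta=\{a,b,d,e\}\cup\Gamma_o$. For $c\in\Gamma_o$ and $\Gamma'\subseteq\Gamma_o$, write

$$\langle n,c,s,n'\rangle=a^n\,c\,d^s\,e\,b^{n'},\qquad B(\Gamma')=\{\langle n,c,s,n'\rangle\mid c\in\Gamma',\ s\ge0,\ n\le n'\}.$$

Let $M=|[\mu]|$. A pair $(n,s)$ lies in *sector* $j$, for $1\le j<M$, if $(j-1)s\le n<js$. It lies in sector $M$ if $n\ge(M-1)s$. The sectors partition $\mathbb N^2$. For $j\in[\mu]$, put

$$\begin{aligned}
K_0&=\{a^ncd^s\mid c\in\Gamma_o,\ n\le Ms\},\\
K_j&=\{a^nod^s\mid(n,s)\text{ lies in sector }j\},\\
K'_j&=a^*\Gamma_od^*-K_j.
\end{aligned}$$

These languages are linear, since for each middle letter the admissible pairs $(n,s)$ form a semilinear set. The tests are:

- $Z=B(\{o\})\cup K_0eb^*$ and $\mathit{All}=B(\Gamma_o)$;
- if $\kappa<\infty$, the sets $\mathit{Omit}_i=B(\Gamma_o-(\{i\}\times[\lambda]))$ for $i\in[\kappa]$;
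- if $\lambda<\infty$, the sets $\mathit{Have}_i=B([\kappa]\times\{i\})$ for $i\in[\lambda]$;
- if $\mu<\infty$, the sets $\mathit{In}_j=K_jeb^*$ and $\mathit{Out}_j=K'_jeb^*$ for $j\in[\mu]$;
- those coming from the auxiliary languages $D=d^*$, $K_0$, $K_j$ and $K'_j$.

A test $T=B(\Gamma')$ is generated by $T\to aTb\mid Tb\mid cDe$ $(c\in\Gamma')$. The nonterminal $R$ generates $B(\{o\})$ in the same way. The remaining productions are

$$Z\to R\mid K_0e\mid Zb,\qquad\mathit{In}_j\to K_je\mid\mathit{In}_j\,b,\qquad\mathit{Out}_j\to K'_je\mid\mathit{Out}_j\,b.$$

The grammar is linear, and $X_R=B(\{o\})$ gives a pre-fixed point. Whenever the tests concerned are present, $X_R$ equals each of

$$\bigcap_i\mathit{Omit}_i,\qquad\mathit{All}-\bigcup_i\mathit{Have}_i,\qquad\bigcup_j(\mathit{All}\cap\mathit{In}_j),\qquad\bigcup_j(\mathit{All}-\mathit{Out}_j).$$

These descriptions have parameters $(\kappa,0,1)$, $(1,\lambda,1)$, $(2,0,\mu)$ and $(1,1,\mu)$, which proves the first half.

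Now let $G$ be any grammar for $L$ with an SPP $(X_A)_{A\in N}$ of $(k,l,m)$-sets, where $k<\kappa$ and $l<\lambda$.

**Claim 4** There are a nonterminal $A$, numbers $n_0,n'_0\ge0$ and numbers $\alpha,\beta\ge1$ such that:

(i) for infinitely many $s$, the set $X_A$ contains $\langle n_0+i\alpha,o,s,n'_0+i\beta\rangle$ for all $i\ge0$;

(ii) $X_A$ contains no string $\langle n,c,s,n'\rangle$ with $c\in\Gamma$.

Let $p$ be the constant of Ogden's lemma. Fix $n>2Mp$ and a derivation tree for $\langle n,o,p,n\rangle\dashv_Z$. Consider any pump in it, with yield $(v,w)$. Since it can be repeated, each of $v,w$ lies in $a^*$, $d^*$ or $b^*$. Suppose it contains $\alpha$ letters $a$ and $\beta$ letters $b$.

Repeating the pump once gives a string with at most $2p$ letters $d$ and more than $2Mp$ letters $a$. This string must lie in $B(\{o\})\dashv_Z$, so $\alpha\le\beta$. If $\alpha=0$, deleting the pump shows in the same way that $\beta=0$. So either $(v,w)=(a^\alpha,b^\beta)$ with $\alpha,\beta\ge1$, or $v,w\in d^*$.

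By Ogden's lemma, the tree has a pump containing an $a$ and a pump containing a $d$. Let $\nu$ be the lower node of the former, and let $A$ be its label. The yield of $\nu$ has the form $\langle n_0,o,p,n'_0\rangle$. The upper node of the latter pump shares a leaf with $\nu$, and its yield begins or ends with $d$. It is therefore neither $\nu$ nor an ancestor of $\nu$, so it lies below $\nu$. Repeating the two pumps independently gives (i).

If (ii) failed, repeating the first pump around the offending string would give members of $Z$ with a fixed $c\in\Gamma$, a fixed $s$, and arbitrarily many $a$'s. This is impossible, and Claim 4 is proved.

Let $h$ be a bound for the contexts describing $X_A$. Fix $s>n_0+\alpha+h$ as in (i). For $j\in[\mu]$, let $n_j$ be the least number of the form $n_0+i\alpha$ $(i\ge0)$ that is at least $(j-1)s$. Then

$$(j-1)s\le n_j,\qquad n_j+h<js,\tag{5}$$

and $X_A$ contains a string $x_j=\langle n_j,o,s,n'_j\rangle$. Let $Y_j$ be a cell of $X_A$ containing $x_j$.

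As before, choose $c=(i_1,i_2)\in\Gamma$ so that $Y_j$ has no positive $\mathit{Omit}_{i_1}$-context and no negative $\mathit{Have}_{i_2}$-context. By (ii), the string $x'_j=\langle n_j,c,s,n'_j\rangle$ is not in $Y_j$. So some context $(u,v\dashv_T)$ of $Y_j$ distinguishes $x_j$ from $x'_j$.

The test $T$ is not auxiliary, since strings of auxiliary tests contain no $e$. It follows that $u\in a^*$ and $v\in b^*$. The test is not $\mathit{All}$, which ignores the middle letter. It is not $Z$, since by (5) both strings would be accepted. By the choice of $c$, it is no $\mathit{Omit}_i$ or $\mathit{Have}_i$, exactly as in Claim 3.

Hence $\mu<\infty$, and by (5), $T$ is $\mathit{In}_j$ or $\mathit{Out}_j$. In either case, (5) shows that the context also distinguishes $x_j$ from every $x_{j'}$ with $j'\ne j$. So $Y_1,\dots,Y_\mu$ are distinct, and $m\ge\mu$. ■

The third family forces long productions.

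**Theorem 4** *For each $\rho\ge2$, there is a language in $\mathbf{FCP}_\rho(1,0,1)$ that belongs to $\mathbf{FCP}_{\rho-1}(k,l,m)$ for no $(k,l,m)$.*

**Proof** Let $\Delta=\{a,\#,c,d,e\}$ and $W_i=(a^*\#)^ia^*$. Put

$$Z=\{y\,cd^se\,z\mid y\#z\in W_{\rho-1},\ |y|+|z|\le s\}.$$

The only non-auxiliary test is $T=W_{\rho-1}\cup Z$. The auxiliary languages are $H=a^*$ and, for $0\le i\le\rho-2$,

$$K_i=\{ycd^s\mid y\in W_i,\ |y|\le s\},\qquad K'_i=\{d^sez\mid z\in W_i,\ |z|\le s\}.$$

The production $T\to H\#H\#\dots\#H$, with $\rho$ occurrences of $H$, and the productions $T\to K_iK'_{\rho-2-i}$ show that $L\in\mathbf{FCP}_\rho(1,0,1)$.

Let $G$ be a grammar for $L$ with at most $r$ nonterminals on each right-hand side and with an SPP $(X_A)_{A\in N}$ of $(k,l,m)$-sets. Let $h$ be a bound for the contexts describing all the sets $X_A$ and $\{x\mid x\dashv_T\in X_A\}$. The *text* of a node in a derivation tree is its yield with the tag, if any, removed.

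**Claim 5** In a derivation tree for $w\dashv_T$ with $w\in W_{\rho-1}$, suppose that the text $x$ of a node contains $\#$ and $|x|>2h$. Then $|w|-|x|\le2h+1$.

Obtain $x'$ from $x$ by replacing one $\#$ with $cd^se$, where $s=|x|+2h$. Let $|u|,|v|\le h$.

Neither $uxv$ nor $ux'v$ is in $H$. The string $uxv$ has fewer $d$'s than letters from $\{a,\#\}$, so it is not in $Z$, $K_i$ or $K'_i$. The string $ux'v$ contains both $c$ and $e$, so it is not in $W_{\rho-1}$, $K_i$ or $K'_i$. Finally, by the choice of $s$,

$$uxv\in W_{\rho-1}\iff ux'v\in Z.$$

So none of the contexts under consideration distinguishes $x$ from $x'$. By soundness, replacing $x$ by $x'$ in $w$ gives a member of $T$, and hence of $Z$. Thus $|w|-1\le s$, proving Claim 5.

Let $g$ bound the number of terminals in a production of $G$, and let $n>2h+1+g+2hr$. Take a derivation tree for $w\dashv_T$, where $w=(a^n\#)^{\rho-1}a^n$. Among the nonterminal nodes whose text omits at most $2h+1$ letters of $w$, choose a lowest one. Such a node exists, since the root qualifies.

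By Claim 5, the text of each of its nonterminal children either has length at most $2h$ or lies within one block $a^n$. At most $2h+1+g+2hr$ letters of $w$ lie outside the children of the second kind. So each of the $\rho$ blocks contains the nonempty text of such a child, and $r\ge\rho$. ■

## 5. Hierarchy Theorems

The next lemma lets us impose the requirements of several languages at once, and reduces the alphabet to two letters.

**Lemma 5** *For any nonempty context-free languages $L_0,\dots,L_t$, there is a context-free language $L\subseteq\{0,1\}^*$ such that, for all $r,k,l,m$,*

$$L\in\mathbf{FCP}_r(k,l,m)\iff L_i\in\mathbf{FCP}_r(k,l,m)\text{ for all }i.$$

**Proof** Rename letters so that the alphabets $\Sigma_i$ of the $L_i$ are disjoint, and take a new letter $\vdash_i$ for each $i$. List all these letters as $\sigma_1,\dots,\sigma_{q-1}$, and define a homomorphism $\eta$ by $\eta(\sigma_n)=0^n1^{q-n}$. No codeword contains $10$, whereas $10$ occurs at each boundary between codewords. So a codeword can occur in $\eta(w)$ only as the image of a letter of $w$. Let

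$$L=\bigcup_i\eta(\vdash_iL_i).$$

Suppose that each $L_i$ has a grammar and an SPP as required. Make their nonterminals disjoint and apply $\eta$ to the terminals. Add a new initial nonterminal $S$, with a production $S\to\eta(\vdash_i)A$ for each initial nonterminal $A$ of the $i$th grammar. The sets $\eta(X_A)$, together with $X_S=L$, form an SPP. For $u,v\in\Sigma_i^*$, the context $(\eta(\vdash_iu),\eta(v))$ accepts in $L$ exactly the images of the strings that $(u,v)$ accepts in $L_i$. So each $\eta(X_A)$ is a $(k,l,m)$-set of $L$.

Conversely, let $G$ and $(X_A)_{A\in N}$ witness $L\in\mathbf{FCP}_r(k,l,m)$, and fix $i$. Consider all derivation trees for strings $\eta(\vdash_ix)$ with $x\in L_i$. Call a node *visible* if its yield contains a whole codeword. The yield of a visible node factors as $\alpha\,\eta(y)\,\beta$, where $\alpha$ ends with the first whole codeword and $\beta$ is what follows the last one. Here $|\alpha|<2q$, $|\beta|<q$ and $y\in\Sigma_i^*$. Call this occurrence of $y$ in $x$ the *core* of the node. If the node is labeled $A$, call $(\alpha,A,\beta)$ its *type*.

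The cores $y_1,\dots,y_n$ of the visible children of a visible node occur disjointly and in order within its own core. That core can thus be written $w_0y_1w_1\dots y_nw_n$, with $n\le r$. Let $G_i$ have the types that occur as its nonterminals, and have all productions

$$(\alpha,A,\beta)\to w_0\,(\alpha_1,B_1,\beta_1)\,w_1\dots(\alpha_n,B_n,\beta_n)\,w_n$$

that arise in this way. There are finitely many, because invisible nodes have yields shorter than $2q$ and the $\alpha_j,\beta_j$ have bounded length. The initial nonterminals are the types $(\eta(\vdash_i),S,\varepsilon)$ of the roots. By construction, $L_i\subseteq L(G_i)$. Put

$$X_{(\alpha,A,\beta)}=\{y\in\Sigma_i^*\mid\alpha\,\eta(y)\,\beta\in X_A\}.$$

These sets form a pre-fixed point of $G_i$. To see this, take a node giving rise to the displayed production, and take any $y'_j\in X_{(\alpha_j,B_j,\beta_j)}$. Replace the yield of its $j$th visible child by $\alpha_j\eta(y'_j)\beta_j\in X_{B_j}$, and keep the yields of the other children. The result lies in $X_A$ and equals $\alpha\,\eta(w_0y'_1w_1\dots y'_nw_n)\,\beta$. The sets of the initial nonterminals are contained in $L_i$. Hence $L(G_i)=L_i$, and we have an SPP.

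It remains to count contexts. For a context $(u,v)$ in the description of $X_A$, consider

$$\{y\in\Sigma_i^*\mid u\alpha\,\eta(y)\,\beta v\in L\}.\tag{6}$$

Suppose this set is nonempty. Since $\alpha$ ends with the codeword of a letter in $\Sigma_i\cup\{\vdash_i\}$, we must have $u\alpha=\eta(\vdash_iu')$ and $\beta v=\eta(v')$ for some $u',v'\in\Sigma_i^*$. Then (6) is the set accepted by $(u',v')$ in $L_i$.

In the description of $X_A$, discard each cell with a positive context for which (6) is empty, discard each negative context for which (6) is empty, and replace every other $(u,v)$ by $(u',v')$. The result describes $X_{(\alpha,A,\beta)}$. This set contains a core, so at least one cell remains. It is therefore a $(k,l,m)$-set of $L_i$. ■

**Theorem 6** *Let $U\subseteq\Pi$ be upward closed and let $\rho\ge1$. If $\rho=1$, assume that $U=\Pi$ or that $U$ contains no triple $(1,0,m)$. Then there is a context-free language $L\subseteq\{0,1\}^*$ such that, for all $r\ge1$ and $(k,l,m)\in\Pi$,*

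$$L\in\mathbf{FCP}_r(k,l,m)\iff r\ge\rho\ \text{ and }\ (k,l,m)\in U.$$

*In particular, a subset of $\Pi$ has the form $\{(k,l,m)\mid L\in\mathbf{FCP}(k,l,m)\}$ for a context-free language $L$ if and only if it is upward closed.*

**Proof** Every subset of $\mathbb N^3$ has finitely many minimal elements (Dickson, 1913). So $U$ is defined by a finite disjunction of conjunctions of conditions $k\ge\kappa$, $l\ge\lambda$, $m\ge\mu$. Convert this to conjunctive normal form. Discard the clauses that hold throughout $\Pi$, and in each remaining clause keep only the weakest condition on each variable. This gives

$$U=U_1\cap\dots\cap U_t,$$

where each $U_i$ is of the form $U(\kappa,\lambda,\mu)$, with $\infty$ standing for an absent condition. For $U=\Pi$ we have $t=0$, and for $U=\varnothing$ we use $U(\infty,\infty,\infty)$.

If $\rho\ge2$, let $L_0$ be the language of Theorem 4, and for $i\ge1$ let $L_i$ be the language of Theorem 2 for $U_i$. If $\rho=1$, let $L_0=a^*\in\mathbf{FCP}_1(1,0,1)$, and for $i\ge1$ let $L_i$ be the language of Theorem 3 for $U_i$.

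If $r\ge\rho$ and $(k,l,m)\in U$, all the $L_i$ are in $\mathbf{FCP}_r(k,l,m)$; for $\rho=1$, this uses the assumption on $U$. If $r<\rho$, then $L_0$ is not in this class. If $(k,l,m)\notin U_i$, then $L_i$ is not. Lemma 5 now gives $L$. The final assertion follows, since the classes are monotone in their parameters. ■

By Proposition 1, Theorem 6 also describes exactly the settings under which the learner identifies $L$. Taking for $U$ the set of triples greater than or equal to a single triple, we obtain two corollaries.

**Corollary 7** *Each of the following classes contains a language over $\{0,1\}$:*

$$\begin{aligned}
&\mathbf{FCP}_1(k,0,1)-\textstyle\bigcup_{l,m}\mathbf{FCP}(k-1,l,m)&&(k\ge2),\\
&\mathbf{FCP}_1(1,l,1)-\textstyle\bigcup_{k,m}\mathbf{FCP}(k,l-1,m)&&(l\ge1),\\
&\mathbf{FCP}_2(1,0,m)-\textstyle\bigcup_{k,l}\mathbf{FCP}(k,l,m-1)&&(m\ge2),\\
&\mathbf{FCP}_r(1,0,1)-\textstyle\bigcup_{k,l,m}\mathbf{FCP}_{r-1}(k,l,m)&&(r\ge2).
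\end{aligned}$$

The first two lines imply all of (1), and the first includes the open cases $k=2,3,4$. The third line answers the question about disjunction.

**Corollary 8** *$\mathbf{FCP}(k,l,m)\subseteq\mathbf{FCP}(k',l',m')$ if and only if $(k,l,m)\le(k',l',m')$. Moreover, unless $(r,k,l)=(1,1,0)$ and $m\ge2$,*

$$\mathbf{FCP}_r(k,l,m)\subseteq\mathbf{FCP}_{r'}(k',l',m')\iff r\le r'\text{ and }(k,l,m)\le(k',l',m').$$

## 6. Conclusion

Positive contexts, negative contexts, disjuncts and long productions are four separate resources of the dual learner. One more unit of any of them gives a language that unlimited amounts of the other three do not. For individual languages, however, the first three can replace one another in any monotone pattern. In particular, an intersection of classes $\mathbf{FCP}(k,l,m)$ is contained in a union of such classes only when one of the former is contained in one of the latter.

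These results concern learners that name nonterminals by Boolean combinations of membership queries. They are not lower bounds for the richer names of Kanazawa and Yoshinaka (2023), with which a set like $\{a,b\}^*$ in the proof of Theorem 2 can be written down without any context.

Two points remain unsettled. The first is the case excluded from Corollary 8: we do not know whether the classes $\mathbf{FCP}_1(1,0,m)$ grow with $m$. They do as soon as one allows a second nonterminal in a production or a second context in a cell. The second is that (2) prescribes $r$ independently of $(k,l,m)$. We do not know which patterns are possible when the required length of productions is allowed to depend on the other three parameters.

## References

Alexander Clark and Ryo Yoshinaka. Distributional learning of context-free and multiple context-free grammars. In Jeffrey Heinz and José M. Sempere, editors, *Topics in Grammatical Inference*, pages 143–172. Springer, Berlin, 2016.

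Leonard E. Dickson. Finiteness of the odd perfect and primitive abundant numbers with $n$ distinct prime factors. *American Journal of Mathematics*, 35(4):413–422, 1913.

Makoto Kanazawa. Learning context-free grammars from positive data and membership queries. In *Logic, Language, Information, and Computation (WoLLIC 2023)*, pages 3–18. Springer, 2023.

Makoto Kanazawa and Ryo Yoshinaka. The strong, weak, and very weak finite context and kernel properties. In *Language and Automata Theory and Applications*, Lecture Notes in Computer Science 10168, pages 77–88. Springer, 2017.

Makoto Kanazawa and Ryo Yoshinaka. A hierarchy of context-free languages learnable from positive data and membership queries. *Proceedings of Machine Learning Research*, 153:18–31, 2021.

Makoto Kanazawa and Ryo Yoshinaka. Extending distributional learning from positive data and membership queries. *Proceedings of Machine Learning Research*, 217:8–22, 2023.

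William Ogden. A helpful result for proving inherent ambiguity. *Mathematical Systems Theory*, 2(3):191–194, 1968.
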